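\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand\esp{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\Zset{\mathbb Z}
\newcommand\bsX{\boldsymbol X}
\newcommand\bsY{\boldsymbol Y}
\newcommand\bsQ{\boldsymbol Q}
\newcommand\bsx{\boldsymbol x}
\newcommand\nustar{\boldsymbol\nu^*}
\newcommand\exc{\mathcal E}
\newcommand\ind[1]{\mathbf 1\{#1\}}
\newcommand\KL{\mathrm{KL}}
\newcommand\convdistr{\stackrel{\rm d}{\longrightarrow}}

\begin{document}
\title{Ruin and large deviation indices of regularly varying time series: lower bounds for runs estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
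\maketitle

\begin{abstract}
Blocks and runs estimators of many cluster indices share their limiting variance. We show that this equivalence fails for the ruin and large deviation indices when the tail index $\alpha$ exceeds one, and that in general no estimator built from runs around the largest observations restores it. We find the minimax rate of such estimators under mixing, anticlustering, bias and moment conditions. With $k=n^\kappa$ order statistics and run length $k^\sigma$, $\sigma<1/2$, they can attain the rate $k^{-1/(1+\alpha)}$ for each fixed series that satisfies the first three conditions. No better power is valid for all $\kappa$ and $\sigma$, even among series for which a blocks estimator is asymptotically normal at the rate $k^{-1/2}$.
\end{abstract}

\section{Introduction}
Let $\bsX=\{X_j,j\in\Zset\}$ be a real-valued time series, stationary and regularly varying with tail index $\alpha$. Dependence changes the probability that a sum of consecutive observations is large. The size of this effect is measured by
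\begin{align}\label{eq:psi}
\psi=\lim_{n\to\infty}\frac{\pr(K(X_1,\ldots,X_{r_n})>u_n)}{r_n\pr(|X_0|>u_n)}\;,
\end{align}
where $r_n,u_n\to\infty$ at suitable rates and
\begin{align}\label{eq:K}
K(\bsx)=\Big(\sum_{j}x_j\Big)_+\qquad\text{or}\qquad K(\bsx)=\sup_i\Big(\sum_{j\le i}x_j\Big)_+\;.
\end{align}
The first choice gives the \textit{large deviation index}, cf.\ \cite{MW14}, and the second the \textit{ruin index}. Both are cluster indices: $\psi=\nustar(H)$, where $\nustar$ is the cluster measure and $H=\ind{K>1}$.

Write $\bsX_{i,j}=(X_i,\ldots,X_j)$, and let $\widehat u_k$ be the $(k+1)$th largest of $|X_1|,\ldots,|X_n|$. The disjoint blocks estimator with block size $\ell$ is
\begin{align*}
\widehat\nu_{n,\ell}=\frac1k\sum_{j=1}^{\lfloor n/\ell\rfloor}H(\bsX_{(j-1)\ell+1,j\ell}/\widehat u_k)\;.
\end{align*}
Its asymptotic theory is due to \cite{DR10} and \cite[Chapter 10]{KS20}. Under suitable conditions,
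\begin{align}\label{eq:clt}
\sqrt k\,(\widehat\nu_{n,\ell}-\psi)\convdistr N\big(0,\nustar(\{H-\psi\exc\}^2)\big)\;,\qquad \exc(\bsx)=\sum_j\ind{|x_j|>1}\;.
\end{align}
Sliding blocks lead to the same limit; see \cite{DN21} for the extremal index and \cite{CK21} for general functionals. Cissokho and Kulik \cite{CK22} obtained this limit once more for the \textit{runs estimator}
\begin{align}\label{eq:runs}
\frac1k\sum_{i=1}^nH(\bsX_{i-r,i+r}/\widehat u_k)\,\ind{\mathcal A(\bsX_{i-r,i+r}/\widehat u_k)=i}\,\ind{|X_i|>\widehat u_k}\;.
\end{align}
Here $\mathcal A$ is an anchoring map, such as the position of the first maximum or of the first exceedance. Their Theorem 3.5 assumes that the bias is negligible, and it is stated for a class of functionals that includes our $H$.

For our $H$, however, that assumption typically cannot hold. The statistic \eqref{eq:runs} never exceeds one. In contrast, $\psi>1$ for every non-negative series with $\alpha>1$ whose extremes cluster (see Section~\ref{sec:cluster}). A non-negative AR(1) process with coefficient $1/2$ and $\alpha=4$ has $\psi=15$. The reason is that a sum can be large although none of its terms exceeds the threshold, and \eqref{eq:runs} misses all such clusters.

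Two repairs come to mind. One may reweight the observed clusters, using the homogeneity of $\nustar$. One may also anchor the runs at the $a$ largest observations, with $a$ much larger than $k$. We determine what these and all other repairs can achieve. We call an estimator \textit{anchored} if it is an arbitrary function of the runs around the $a$ largest observations (Definition~\ref{def:anchored}).

Our first main result, Theorem~\ref{thm:minimax}, concerns a class of series defined by mixing, anticlustering and bias conditions, and by a moment of order $p\alpha$ for the ratio of the sum of a cluster to its maximum. For $\alpha>1$, $\max\{1,2/\alpha\}\le p\le2$ and tuning sequences as in \eqref{eq:tuning}, the minimax rate of anchored estimators is
\begin{align}\label{eq:rate}
\rho_n=\max\Big\{\frac1{\sqrt k},\,\frac{b^{1-p/2}}{\sqrt a}\Big\}\;,\qquad b=\min\Big\{\frac n{rk},\,a^{1/p},\,r^\alpha\Big\}\;,
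\end{align}
whereas that of unrestricted estimators is $k^{-1/2}$. For $a=k$, as in \eqref{eq:runs}, the two rates agree only if $p=2$.

Since the theorem of \cite{CK22} deals with one fixed series, we also prove a result of that kind, Theorem~\ref{thm:single}. Let $\alpha>1$, $a=k\approx n^\kappa$ and $r\approx k^\sigma$, with $\sigma<1/2$ as required in \cite{CK22}. Under our mixing, anticlustering and bias conditions, a suitable anchored estimator converges at the rate
\[
k^{-1/(1+\alpha)}\;.
\]
Conversely, let $\gamma>1/(1+\alpha)$, let $\sigma$ be close to $1/2$ and let $\kappa$ be small. Then every sequence of anchored estimators misses the rate $k^{-\gamma}$ for some series which satisfies these conditions, and for which a blocks estimator satisfies \eqref{eq:clt}. Thus, for $\alpha=4$, runs can guarantee $k^{-1/5}$ and no better power.

The loss is caused by the last indicator in \eqref{eq:runs}. If one anchors at local maxima and drops that indicator, the centred runs and blocks statistics become equivalent again (Proposition~\ref{prop:peaks}).

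The closest earlier work is that of Buritic\'a, Mikosch and Wintenberger \cite{BMW23}, who select blocks by their $\ell^p$-norms and pass from one norm to another by reweighting. They point out in their Remark 4.6 that the weight needed for sums is unbounded when $\alpha>1$, and they turn to $\ell^1$-blocks in that case. Asymptotic normality of such estimators is proved in \cite{BW22} under a moment assumption of order larger than two on the functional. Reweighting of windows around exceedances is used in \cite{DJN21} for the spectral tail process. The refined comparison of blocks estimators in \cite{ChK23} leaves out functionals that do not vanish near zero. These papers analyse particular estimators. We know of no earlier lower bound for estimators restricted to runs.

Several of our tools are classical. The term $a^{1/p-1}$ contained in \eqref{eq:rate} is the rate for estimating a mean from $a$ observations with $p$ moments; see \cite{DLLO16}. We use Le Cam's two-point method \cite[Chapter 2]{Ts09}, and we obtain a single bad series by randomizing infinitely many coefficients, as in \cite[Chapter 3]{GKKW02}.

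Section~\ref{sec:prel} collects definitions. The results are stated and discussed in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}
We recall the cluster measure, following \cite[Chapters 5 and 6]{KS20}, and then describe the estimators and the dependence conditions.

\subsection{Notation}
Finite vectors are identified with sequences by adding zeros, and $\bsx^*=\sup_j|x_j|$. Throughout, $K$ is either functional in \eqref{eq:K}. It is non-negative, positively homogeneous and $1$-Lipschitz for the $\ell^1$-norm, and it equals $\sum_jx_j$ on non-negative sequences.

The integers $k=k_n$, $r=r_n$ and $a=a_n$ satisfy
\begin{align}\label{eq:tuning}
r\to\infty\;,\qquad k\le a\;,\qquad \frac{ra}n\to0\;,\qquad \frac{\log n}{\sqrt k}\to0\;.
\end{align}
The threshold $u=u_n$ is assumed to satisfy $n\pr(|X_0|>u)=k$. We set
\[
\exc_n(x)=\sum_{i=1}^n\ind{|X_i|>x}\;,\qquad I_j=\{(j-1)r+1,\ldots,jr\}\;,\qquad m=\lfloor n/r\rfloor\;.
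\]
Note that $\widehat u_k>x$ if and only if $\exc_n(x)>k$. As in \cite{CK22}, a window may extend beyond $\{1,\ldots,n\}$. We write $\lesssim$ for an inequality that holds for large $n$ up to a constant factor, and $\asymp$ if it holds in both directions.

\subsection{Cluster measure}\label{sec:cluster}
The tail process $\bsY$ is the limit in finite-dimensional distributions of $\bsX/x$ given $|X_0|>x$, as $x\to\infty$; see \cite{BS09}. We only consider series with $\sum_j|Y_j|<\infty$ almost surely and $\psi<\infty$. Let $\vartheta$ be the probability that the first maximum of $\{|Y_j|\}$ is at time $0$, and let $\bsQ$ be distributed as $\bsY/\bsY^*$ given this event. The cluster measure is
\[
\nustar=\vartheta\int_0^\infty\esp[\delta_{z\bsQ}]\,\alpha z^{-\alpha-1}\,\mathrm dz\;,
\]
and we take $\psi=\nustar(H)$ as the definition of the index. Put
\[
W=K(\bsQ)^\alpha\;,\qquad G(x)=\vartheta\,\esp[W\wedge x]\;.
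\]
Then $\psi=\vartheta\esp[W]=G(\infty)$ and, for $s>0$ and $t\ge0$,
\begin{align}\label{eq:F}
F(s,t):=\nustar(\{\bsx:K(\bsx)>s,\ \bsx^*>t\})=s^{-\alpha}G\big((s/t)^\alpha\big)\;.
\end{align}
We always have $\vartheta\esp[\sum_j|Q_j|^\alpha]=\nustar(\exc)=1$. If $\vartheta<1$, then $\bsQ$ has at least two non-zero coordinates with positive probability. If moreover $\bsX$ is non-negative and $\alpha>1$, it follows that $\psi>1$.

\subsection{Anchored estimators and peaks}
\begin{definition}\label{def:anchored}
An estimator is \emph{anchored} if it is a measurable function of $\widehat u_a$ and of the pairs $(j,X_j)$ such that $|j-i|\le7r$ for some $i\in\{1,\ldots,n\}$ with $|X_i|>\widehat u_a$.
\end{definition}
The estimator \eqref{eq:runs} is anchored, whatever the functional and the anchoring map. The factor $7$ is convenient for the upper bounds, and it only strengthens the lower bounds.

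We call $i$ a \textit{peak} if $|X_j|<|X_i|$ for $i-r\le j<i$ and $|X_j|\le|X_i|$ for $i<j\le i+r$. Two peaks are more than $r$ apart, so each block $I_j$ contains at most one. Set $S_i=K(\bsX_{i-r,i+r})$ and
\[
N_n(x,y)=\sum_{i=1}^n\ind{i\text{ is a peak},\ S_i>x,\ |X_i|>y}\;,\qquad F_n(s,t)=\frac1k\,\esp[N_n(su,tu)]\;.
\]
At a peak we have
\begin{align}\label{eq:trivial}
S_i\le3r|X_i|\;.
\end{align}
The \textit{peaks estimator} is $\check\psi_n=N_n(\widehat u_k,0)/k$. It is \eqref{eq:runs} with the first maximum as the anchoring map and without the exceedance indicator. It is not anchored in our sense.

\subsection{Dependence conditions}
Let $\beta_h$ be the $\beta$-mixing coefficient between $\{X_j,j\le0\}$ and $\{X_j,j\ge h\}$. The following conditions are those of \cite{CK22}:
\begin{gather}
\frac nr\beta_r\to0\;,\qquad\frac nk\sum_{j>r}\beta_j\to0\;,\qquad\frac n{rk}\sum_{j\ge1}\beta_{jr}\to0\;;\tag{$\beta'$}\label{eq:beta}\\
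\lim_{h\to\infty}\limsup_{n\to\infty}\frac nk\sum_{j=h}^r\pr(|X_0|>su,|X_j|>tu)=0\;,\quad s,t>0\;;\tag{$\mathcal S$}\label{eq:S}\\
\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac n{rk}\pr\Big(\sum_{j=1}^r|X_j|\ind{|X_j|\le\epsilon u}>\delta u\Big)=0\;,\quad\delta>0\;.\tag{ANSJB}\label{eq:ANSJB}
\end{gather}
By \cite[Theorem 6.2.16]{KS20}, conditions \eqref{eq:S} and \eqref{eq:ANSJB} imply
\begin{align}\label{eq:KS}
\lim_{n\to\infty}\frac n{rk}\pr(K(\bsX_{1,r})>su)=s^{-\alpha}\psi\;,\qquad s>0\;.
\end{align}
In particular they imply \eqref{eq:psi}.

\section{Optimal rates for runs estimators}\label{sec:results}
We first show that runs lose nothing when they are placed at all peaks. We then turn to anchored estimators.

\subsection{Peaks and disjoint blocks statistics}
\begin{proposition}\label{prop:peaks}
Assume \eqref{eq:tuning}, \eqref{eq:beta}, \eqref{eq:S} and \eqref{eq:ANSJB}. Let
\[
\Delta_n=\frac1kN_n(u,0)-\frac1k\sum_{j=1}^mH(\bsX_{(j-1)r+1,jr}/u)\;.
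\]
Then $\sqrt k\,(\Delta_n-\esp[\Delta_n])\to0$ in probability.
\end{proposition}

\subsection{The minimax rate}
Fix $\alpha>0$, $C\ge16$ and a non-negative sequence $\epsilon_n\to0$. Put $\eta_n=C/(\sqrt k\log n)$.
\begin{definition}\label{def:class}
For $p\in[1,2]$, the class $\mathcal P_n(p)$ consists of the stationary, regularly varying series with tail index $\alpha$ which satisfy the following conditions, with $n\pr(|X_0|>u)=k$.
\begin{enumerate}[label={\rm(C\arabic*)}]
\item\label{C1} Mixing: $(n/r)\beta_{3r}\le\epsilon_n$.
\item\label{C2} Tail bounds and anticlustering: for all $t\ge(Crk/n)^{1/\alpha}$,
\[
C^{-1}t^{-\alpha}\le\frac nk\pr(|X_0|>tu)\le Ct^{-\alpha}\;,\qquad\sum_{j=1}^r\pr(|X_j|>tu\mid|X_0|>tu)\le C\;.
\]
\item\label{C3} Bias: for all $s\ge1/2$ and $t\ge0$,
\[
\Big|\frac nk\pr(|X_0|>su)-s^{-\alpha}\Big|+|F_n(s,t)-F(s,t)|\le\eta_ns^{-\alpha}\;.
\]
\item\label{C4} Moment: $\vartheta\esp[W^p]\le C$.
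\end{enumerate}
\end{definition}
For $p=1$, condition \ref{C4} only says that $\psi\le C$. We say that $Z_n=O_P(c_n)$ \textit{uniformly} if
$\lim_{y\to\infty}\limsup_n\sup_{\mathcal P_n(p)}\pr(|Z_n|>yc_n)=0$. Recall $\rho_n$ and $b$ from \eqref{eq:rate}.

\begin{theorem}\label{thm:minimax}
Assume \eqref{eq:tuning} and let $p\in[1,2]$.
\begin{enumerate}[label={\rm(\roman*)}]
\item The peaks estimator satisfies $\check\psi_n-\psi=O_P(k^{-1/2})$ uniformly.
\item There is an anchored estimator $\widehat\psi_n$, whose definition involves only $n,k,r,a$ and $p$, such that $\widehat\psi_n-\psi=O_P(\rho_n)$ uniformly.
\item If $\alpha>1$ and $p\alpha\ge2$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n\ \mathrm{anchored}}\ \sup_{\mathcal P_n(p)}\pr(|T_n-\psi|>c\rho_n)\ge\frac14\;.
\]
The same holds with the infimum over all estimators if $\rho_n$ is replaced by $k^{-1/2}$.
\end{enumerate}
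\end{theorem}

\subsection{The rate for a single time series}
Now take
\begin{align}\label{eq:powers}
k=\lfloor n^\kappa\rfloor\;,\qquad r=\lfloor k^\sigma\rfloor\;,\qquad a=\lfloor k^\theta\rfloor\;,
\end{align}
where $0<\sigma<1/2$, $\theta\ge1$ and $0<\kappa<1/(\sigma+\theta)$. Then \eqref{eq:tuning} holds, and so does the condition $r/\sqrt k\to0$ of \cite{CK22}. Call a series with tail index $\alpha$ \textit{admissible} if it satisfies \ref{C1}--\ref{C3} for some $C$, some $\epsilon_n\to0$ and all large $n$. Put
\[
\gamma_*=\frac\theta{1+2\sigma\alpha}\;.
\]

\begin{theorem}\label{thm:single}
Let $k,r,a$ be given by \eqref{eq:powers}.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\alpha>0$, $0<\gamma<\gamma_*$ and $\gamma\le1/2$. There is a sequence of anchored estimators whose error is $O_P(k^{-\gamma})$ for every admissible series.
\item Let $\alpha>1$ and $\gamma_*<\gamma<1/2$, and let $\kappa$ be small enough, depending on $\alpha,\sigma,\theta,\gamma$. For every sequence $\{T_n\}$ of anchored estimators there is a non-negative admissible series such that
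\begin{align}\label{eq:fail}
\limsup_{n\to\infty}\pr(|T_n-\psi|>k^{-\gamma})=1\;.
\end{align}
This series satisfies \eqref{eq:beta}, \eqref{eq:S} and \eqref{eq:ANSJB}, and the blocks estimator with $\ell=k^2$ satisfies \eqref{eq:clt}. The statement remains true if the radius $7r$ in Definition~\ref{def:anchored} is increased to $k^2$.
\end{enumerate}
\end{theorem}

\subsection{Comments on the rates and the conditions}
Let $\alpha>1$ and $a=k$. As $\sigma$ increases to $1/2$, the exponent $\gamma_*$ decreases to $1/(1+\alpha)$. This is therefore the best exponent that is valid for all $\sigma$ and $\kappa$. In the same sense, $a=k^{(1+\alpha)/2}$ anchors restore the rate $k^{-1/2}$, and no smaller power does. If $\alpha\le1$, then $\gamma_*>1/2$, and part (i) gives the rate $k^{-1/2}$ already for $a=k$.

The form of \eqref{eq:rate} can be read as follows. Consider a cluster shape with $W=w$ and frequency $w^{-p}$. It contributes $w^{1-p}$ to $\psi$, and it appears about $aw^{-p}$ times among the anchors. The resulting error is $w^{1-p/2}/\sqrt a$, which grows with $w$. The growth stops when the shape is no longer seen at all ($w=a^{1/p}$), when it no longer fits into a run ($w=r^\alpha$), or when it falls into the runs of unrelated anchors as often as it supplies an anchor itself ($w=n/(rk)$). In the last case the estimator $\widehat\psi_n$ makes use of these accidental observations.

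For example, let $\alpha\ge2$, $p=1$ and $r^\alpha\ge n/(rk)$. Then $\rho_n=\min\{1,(kf)^{-1/2}\}$, where $f=ra/n$ is the order of the fraction of the sample covered by the runs. In this case no choice of $a$ with $f\to0$ gives the rate $k^{-1/2}$.

Condition \ref{C3} asks for more than the usual bias conditions: it concerns the joint tail of the sum and the maximum, for unbounded $s$, and it has an extra logarithm. Our upper bounds use this, while our lower bounds hold in spite of it. The series in the proof of Theorem~\ref{thm:minimax}(iii) have no bias at all. Condition \ref{C3} does not control the boundary bias of disjoint blocks, which is why the benchmark in Theorem~\ref{thm:minimax} is the peaks estimator. Finally, we do not claim that $\gamma_*$ is the exact exponent for each fixed $\kappa$.

\section{Proofs}\label{sec:proofs}
Section~\ref{sec:mixing} contains a deviation inequality, which yields Proposition~\ref{prop:peaks} in Section~\ref{sec:proof-peaks}. Theorem~\ref{thm:minimax} is proved in Sections~\ref{sec:upper} and \ref{sec:lower}, and Theorem~\ref{thm:single} in Sections~\ref{sec:single-upper} and \ref{sec:single-lower}.

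\subsection{Mixing}\label{sec:mixing}
Suppose that $N$ random variables are functions of $\bsX$ on intervals at mutual distances at least $h$. Then their joint law is within $N\beta_h$ of the product of their laws in total variation \cite{Eb84}.

\begin{lemma}\label{lem:dev}
For $j=1,\ldots,m+1$, let $\Psi_j$ be a function of $\{X_i,\,i\in I_{j-1}\cup\cdots\cup I_{j+6}\}$, and let $v^2=\sum_j\esp[\Psi_j^2]<\infty$. Then, for $y>0$,
\[
\pr\Big(\Big|\sum_j(\Psi_j-\esp[\Psi_j])\Big|>yv\Big)\le\frac{121}{y^2}+(m+1)\beta_{3r}\;.
\]
\end{lemma}
\begin{proof}
Split the sum according to $j$ modulo $11$. One of the eleven partial sums must exceed $yv/11$ in absolute value. Within a residue class, the variables depend on intervals that are more than $3r$ apart. Replace them by independent copies, apply Chebyshev's inequality, and add up the eleven bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:peaks}}\label{sec:proof-peaks}
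Let
\[
\Psi_j=\ind{I_j\text{ contains a peak }i\text{ with }S_i>u}-H(\bsX_{(j-1)r+1,jr}/u)\;.
\]
Then $|k\Delta_n-\sum_{j\le m}\Psi_j|\le1$. By Lemma~\ref{lem:dev}, it suffices to show that $\pr(\Psi_1\ne0)=o(rk/n)$.

Fix $\delta\in(0,1/3)$, $\epsilon>0$ and an integer $h$. Put $I=I_0\cup I_1\cup I_2$, and call $X_j$ large if $|X_j|>\epsilon u$. Consider four events:
\begin{enumerate}[(a)]
\item the sum of those $|X_j|$, $j\in I$, which are not large exceeds $3\delta u$;
\item $I$ contains two large values more than $h$ apart;
\item there is a large value within distance $h$ of $0$ or of $r$;
\item $|K(\bsX_{1,r})-u|\le3\delta u$.
\end{enumerate}
Divide their probabilities by $rk/n$, and let $n\to\infty$, $h\to\infty$, $\epsilon\to0$ and $\delta\to0$, in this order. All four ratios tend to zero. For (a) this is \eqref{eq:ANSJB}, for (c) it follows from $r\to\infty$, and for (d) from \eqref{eq:KS}. For (b) we use \eqref{eq:S} for lags up to $r$, and for the other lags the bound
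\[
\sum_{j=r+1}^{3r}\pr(|X_0|>\epsilon u,|X_j|>\epsilon u)\le2r\pr(|X_0|>\epsilon u)^2+\sum_{j>r}\beta_j=o(k/n)\;.
\]

Suppose that none of the four events occurs. If $I_1$ contains a large value, then it contains all large values of $I$. The position $i$ of the first maximum over $I$ is then the peak of $I_1$, and $|S_i-K(\bsX_{1,r})|\le3\delta u$. Hence $\Psi_1=0$. If $I_1$ contains no large value, then neither does the window of a peak in $I_1$. Both indicators in $\Psi_1$ then vanish, since $3\delta<1$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}: upper bounds}\label{sec:upper}
All constants and probability bounds in this section are uniform over $\mathcal P_n(p)$. We have $\psi\le1+C$. Since $1\le b^p\le a$ for large $n$, we also have
\begin{align}\label{eq:small}
\eta_n\log n\lesssim\rho_n\;,\qquad b/a\le\rho_n\le1\;.
\end{align}
Let $x\ge(Crk/n)^{1/\alpha}u$ be deterministic. By \ref{C2}, the second moment of the number of exceedances of $x$ in a block is at most $1+2C$ times its mean. Lemma~\ref{lem:dev} gives
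\begin{align}\label{eq:exc}
\exc_n(x)=\esp[\exc_n(x)]+O_P\big(\esp[\exc_n(x)]^{1/2}\big)\;.
\end{align}
Taking $x=u(1\pm y/\sqrt k)$ and using \ref{C3}, we obtain
\begin{align}\label{eq:order}
\widehat u_k/u=1+O_P(k^{-1/2})\;.
\end{align}
At these two levels, Lemma~\ref{lem:dev} and \ref{C3} give $N_n(x,0)/k=\psi+O_P(k^{-1/2})$ for fixed $y$. Since $N_n(x,0)$ is monotone in $x$, part (i) follows.

\paragraph{The anchored estimator.}
Let $U$ and $V$ be the smallest integer powers of two that are at least $\widehat u_k$ and $\widehat u_a$, respectively. Thus $V\le U$. Put $b'=\min\{n/(rk),a^{1/p}\}$ and
\[
\widehat q=\frac{\exc_n(U)}{\exc_n(2U)}\;,\qquad J=\min\big\{j\ge0:\ \widehat q^{\,j}\ge b'k/a\ \text{ or }\ 2^jU\ge3rV\big\}\;.
\]
The ratio $\widehat q$ estimates $q=2^\alpha$. Define the counts
\[
A_0=N_n(U,V)\;,\qquad A_j=N_n(2^jU,V)-N_n(2^jU,2V)\;,\quad j\ge1\;.
\]
By homogeneity, $q^jA_j$ is a substitute for the unobserved number of peaks with $S_i>U$ and $2^{-j}V<|X_i|\le2^{1-j}V$. To account for still lower peaks, let
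\begin{align*}
\chi_j&=\ind{|X_i|>V\text{ for some }i\in I_j}\;,\\
\zeta_j&=\ind{I_j\text{ contains a peak }i\text{ with }S_i>U\text{ and }|X_i|\le2^{-J}V}\;.
\end{align*}
Set
\[
D=\frac nr\cdot\frac{\sum_{j=1}^m\chi_j\zeta_{j+5}}{\sum_{j=1}^m\chi_j}\quad\text{if }\ \frac n{rk}\le a^{1/p}\;,
\]
and $D=0$ otherwise. The estimator is
\[
\widehat\psi_n=\frac1{\exc_n(U)}\Big(\sum_{j=0}^J\widehat q^{\,j}A_j+D\Big)\;,
\]
or zero if this expression is undefined. It is anchored: the counts $A_j$ involve only windows around exceedances of $V\ge\widehat u_a$, and if $\chi_j=1$, then $\zeta_{j+5}$ depends only on observations within distance $7r$ of such an exceedance.

\paragraph{Reduction to deterministic levels.}
Put $\lambda=(U/V)^\alpha\ge1$ and $B=q^J\lambda$. By \eqref{eq:exc}, \eqref{eq:order} and \ref{C2}, with probability tending to one,
\begin{align}\label{eq:levels}
U/u\in[1/2,4]\;,\qquad\lambda\asymp a/k\;.
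\end{align}
Here \ref{C2} applies at levels of order $(k/a)^{1/\alpha}u$ because $ra/n\to0$. At most four values of $U$ are compatible with \eqref{eq:levels}, so \eqref{eq:exc} and \ref{C3} give $\widehat q=q+O_P(k^{-1/2})$. Since $J\le\log_2(6r)\lesssim\log n=o(\sqrt k)$, it follows that
\begin{align}\label{eq:qhat}
\max_{1\le j\le J}\ j^{-1}\big|(\widehat q/q)^j-1\big|=O_P(k^{-1/2})\;,
\end{align}
and that $(\widehat q/q)^j\in[1/2,2]$ for all $j\le J$ with probability tending to one. On this event, the definition of $J$ and the identity $B=(2^JU/V)^\alpha$ imply
\begin{gather}
q^J\asymp\max\{1,bk/a\}\;,\qquad B\lesssim b\ \text{ if }J\ge1\;,\label{eq:J1}\\
B\gtrsim b'\asymp b\quad\text{if }\ 2^JU<3rV\;.\label{eq:J2}
\end{gather}
Only boundedly many triples $(U,V,J)$ satisfy \eqref{eq:levels} and \eqref{eq:J1}. By a union bound we may therefore treat $(U,V,J)$ as deterministic, subject to \eqref{eq:levels}, \eqref{eq:J1}, \eqref{eq:J2} and $J\lesssim\log n$. Put $k_U=k(U/u)^{-\alpha}\asymp k$. Then $\exc_n(U)/k_U=1+O_P(k^{-1/2})$. With
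\[
R=\psi-G(B)=\vartheta\esp[(W-B)_+]\le CB^{1-p}\;,
\]
it remains to prove that
\begin{align}\label{eq:two}
\frac1{k_U}\sum_{j=0}^J\widehat q^{\,j}A_j=G(B)+O_P(\rho_n)\;,\qquad\frac D{k_U}=R+O_P(\rho_n)\;.
\end{align}

\paragraph{The first statement in \eqref{eq:two}.}
Let $d_0=G(\lambda)$ and $d_j=G(q^j\lambda)-G(q^{j-1}\lambda)$ for $j\ge1$. Then $\sum_{j\le J}d_j=G(B)$. By \eqref{eq:F} and \ref{C3},
\[
\big|q^j\esp[A_j]/k_U-d_j\big|\le2\eta_n\;.
\]
Thus $k_U^{-1}\sum_{j\le J}q^jA_j$ has mean $G(B)+O(\rho_n)$, by \eqref{eq:small}.

A block contains at most one peak, so its contribution to $\sum_jq^jA_j$ has the form $\sum_jq^je_j$ with $e_j\in\{0,1\}$. The square of such a sum is at most a constant times $\sum_jq^{2j}e_j$. Lemma~\ref{lem:dev} therefore applies with $v^2\lesssim k\sum_{j\le J}q^j(d_j+\eta_n)$. For $j\ge1$ we have
\begin{align}\label{eq:dj}
d_j\le q^j\lambda\,\vartheta\pr(W>q^{j-1}\lambda)\;.
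\end{align}
Summing a geometric series and using \ref{C4} and \eqref{eq:J1}, we get, for $J\ge1$,
\[
\sum_{j=1}^Jq^jd_j\lesssim\lambda^{-1}\vartheta\esp[(W\wedge B)^2]\le C\lambda^{-1}B^{2-p}\lesssim\frac ka\,b^{2-p}\;.
\]
Hence $v^2/k^2\lesssim1/k+b^{2-p}/a+\eta_nb/a\lesssim\rho_n^2$. This proves the statement with $q$ in place of $\widehat q$.

By \eqref{eq:qhat} and Markov's inequality, replacing $q$ by $\widehat q$ causes an error
\[
O_P\Big(k^{-1/2}\sum_{j=1}^Jj(d_j+\eta_n)\Big)\;.
\]
Here $J^2\eta_n\to0$. If $p>1$, then \eqref{eq:dj} and \ref{C4} give $d_j\lesssim q^{-j(p-1)}$, so $\sum_jjd_j$ is bounded. If $p=1$, then $\sum_{j\le J}jd_j\le J\psi\lesssim q^{J/2}\lesssim\sqrt k\,\rho_n$. In both cases the error is $O_P(\rho_n)$.

\paragraph{The second statement in \eqref{eq:two}.}
By \eqref{eq:F} and \ref{C3},
\begin{align}\label{eq:z}
z:=\esp[\zeta_1]=\frac{rk_U}n\{R+O(\eta_n)\}\;.
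\end{align}
If $2^JU\ge3rV$, then all $\zeta_j$ vanish by \eqref{eq:trivial}. Thus $D=0$ and $R=O(\eta_n)$, and we are done.

Otherwise \eqref{eq:J2} applies and $R\lesssim b^{1-p}$. If $n/(rk)>a^{1/p}$, then $D=0$ and $b\asymp a^{1/p}$, so that $R\lesssim a^{1/p-1}\lesssim\rho_n$.

In the remaining case $b\asymp n/(rk)$. Let $x=\esp[\chi_1]$. By \ref{C2} and the Cauchy--Schwarz inequality, $x\asymp r\pr(|X_0|>V)$, and hence $mx\asymp a$. Moreover, $|\esp[\chi_1\zeta_6]-xz|\le\beta_{3r}$. Lemma~\ref{lem:dev} and \ref{C1} yield
\[
\sum_{j=1}^m\chi_j=mx\{1+O_P(a^{-1/2})\}\;,\qquad\sum_{j=1}^m\chi_j\zeta_{j+5}=mxz+O_P(\sqrt{az}+1)\;.
\]
The ratio of the second sum to the first is $z+O_P(\sqrt{z/a}+1/a)$. Multiplying by $n/(rk_U)\asymp b$ and using \eqref{eq:z}, we find
\[
\frac D{k_U}=R+O(\eta_n)+O_P\Big(\sqrt{\frac{b(R+\eta_n)}a}+\frac ba\Big)=R+O_P(\rho_n)\;,
\]
by \eqref{eq:small} and $R\lesssim b^{1-p}$. Part (ii) is proved.\qed

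\subsection{Proof of Theorem~\ref{thm:minimax}: lower bounds}\label{sec:lower}
A \textit{pulse} with start $i$, length $L$ and height $z$ is the sequence equal to $z$ on $\{i,\ldots,i+L-1\}$ and to zero elsewhere. Its \textit{area} is $Lz$. We write $\mathbf 1_L$ for the pulse with start $0$, length $L$ and height $1$.

\paragraph{A family of time series.}
Let $L$ be an integer with $2\le L\le r$, and let $0<\mu\le2L^{-p\alpha}$. Since $p\alpha\ge2$ and $p\ge1$, we have $\mu L\le1$, $\mu L^2\le2$ and $\mu L^\alpha\le2$. Put $w=2^{\alpha+1}k/n$ and $z_0=(8rw)^{1/\alpha}$, so that $z_0\to0$.

Attach i.i.d.\ marks to the sites $i\in\Zset$. A mark is either empty or a pulse starting at its site, and
\begin{align*}
\pr(\text{length }1,\text{ height}>z)&=w\,(z\vee z_0)^{-\alpha}\;,\\
\pr(\text{length }L,\text{ height}>z)&=\mu w\,(z\vee L^{-1})^{-\alpha}\;,\qquad z\ge0\;.
\end{align*}
For large $n$, a mark is non-empty with probability at most $1/(8r)+2w\le1/(4r)$. Keep a pulse if the $2r$ preceding marks are empty. This happens with a probability $\pi\ge1/2$. Let $\bsX$ be the sum of the kept pulses.

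We check that $\bsX\in\mathcal P_n(p)$. The variable $X_t$ is a function of the marks at $t-3r+1,\ldots,t$, so $\beta_{3r}=0$. Kept pulses are separated by more than $r$ zeros, and the non-zero peaks are exactly their starts. Hence, for $x\ge1$ and $x'\ge0$,
\begin{align*}
\pr(X_0>x)&=\pi w(1+\mu L)x^{-\alpha}\;,\\
\pr(0\text{ is a peak},\ S_0>x,\ X_0>x')&=\pi w\big\{(x\vee x')^{-\alpha}+\mu((x/L)\vee x')^{-\alpha}\big\}\;.
\end{align*}
Given $X_0>x$, with $x\to\infty$, only the pulse covering $0$ survives division by $x$. The series is thus regularly varying, with
\[
\vartheta\pr(\bsQ=\mathbf 1_1)=\frac1{1+\mu L}\;,\qquad\vartheta\pr(\bsQ=\mathbf 1_L)=\frac\mu{1+\mu L}\;,\qquad\psi=\frac{1+\mu L^\alpha}{1+\mu L}\;.
\]
In particular $\vartheta\esp[W^p]\le3$. We have $u^\alpha=2^{\alpha+1}\pi(1+\mu L)\in[2^\alpha,2^{\alpha+2}]$. Thus $su\ge1$ for $s\ge1/2$, and the left-hand side of \ref{C3} is zero. Since $C\ge16$, the levels $x=tu$ in \ref{C2} satisfy $x\ge z_0$. For such $x$,
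\[
\pi wx^{-\alpha}\le\pr(X_0>x)\le\pi w(1+\mu L)x^{-\alpha}\;,\qquad\sum_{j=1}^r\pr(X_0>x,X_j>x)\le\frac{\mu L^2}2\,\pi wx^{-\alpha}\;.
\]
This gives \ref{C2}.

\paragraph{Two hypotheses.}
Take $\mu_0=L^{-p\alpha}$ and $\mu_1=(1+\delta)\mu_0$ with $0<\delta\le1$. As $\alpha>1$, the two indices satisfy
\begin{align}\label{eq:sep}
\psi_1-\psi_0=\frac{\delta\mu_0(L^\alpha-L)}{(1+\mu_0L)(1+\mu_1L)}\ge\frac{1-2^{1-\alpha}}4\,\delta L^{\alpha(1-p)}\;.
\end{align}
Let $\Gamma_0,\Gamma_1$ be the two laws of a mark. Their likelihood ratio is $1$ on short pulses and $1+\delta$ on long ones. Under $\Gamma_0$, long pulses have probability $e=\mu_0wL^\alpha\le1/2$, and the empty mark has probability at least $1/2$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, we get
\begin{align}\label{eq:site}
\KL(\Gamma_1,\Gamma_0)\le\delta^2e+2\delta^2e^2\le2\delta^2\mu_0wL^\alpha\;.
\end{align}
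If the available data have divergence at most $1/8$, then their total variation distance is at most $1/4$ by Pinsker's inequality. Every estimator then errs by at least $(\psi_1-\psi_0)/2$, with probability at least $3/8$, under one of the hypotheses.

The observations $\bsX_{1-7r,n+7r}$ are determined by the marks in $I=\{1-10r,\ldots,n+7r\}$. For $L=2$, the divergence of these marks is $O(\delta^2k)$. Taking $\delta$ to be a small multiple of $k^{-1/2}$ proves the lower bound $k^{-1/2}$ for all estimators.

\paragraph{The information in the runs.}
Now take $L=\lfloor b^{1/\alpha}\rfloor$. Since $b\to\infty$, we have $2\le L\le r$ and $L^\alpha\asymp b$. Define $v$ by $wv^{-\alpha}=4a/n$, and call a site of $I$ \textit{high} if its mark has height above $v$. Let $\mathcal Z$ consist of the positions and marks of all sites of $I$ within distance $10r$ of a high site.

The times $t\in\{1,\ldots,n\}$ with $X_t>v$, and all observations within distance $7r$ of them, are functions of $\mathcal Z$. Hence the event $\{\exc_n(v)>a\}$ is determined by $\mathcal Z$, and on this event so is every anchored estimator. Since $ra/n\to0$, the level $v$ is in the range of \ref{C2}, and $\esp[\exc_n(v)]\ge4\pi a\ge2a$. By \eqref{eq:exc}, the event has probability tending to one under both hypotheses. It therefore suffices to bound the divergence of $\mathcal Z$.

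We reveal $\mathcal Z$ in two stages. First, each mark is shown if it is high and is replaced by a dummy symbol otherwise. The computation in \eqref{eq:site} bounds the divergence per site by $2\delta^2\mu_0wv^{-\alpha}=8\delta^2\mu_0a/n$.

Given the first stage, the remaining marks are i.i.d. Those still to be revealed lie at known sites, whose expected number is $O(ra)$. A site is high with probability at most $8a/n\le1/2$. By the chain rule, the divergence between the two conditional laws of a mark that is not high is therefore at most $2\KL(\Gamma_1,\Gamma_0)$.

Applying the chain rule to the two stages, we bound the divergence of $\mathcal Z$ by a constant times
\[
\delta^2\mu_0a+ra\,\delta^2\mu_0wL^\alpha\lesssim\delta^2aL^{-p\alpha}\Big(1+\frac{rkL^\alpha}n\Big)\le2\delta^2aL^{-p\alpha}\;,
\]
because $L^\alpha\le n/(rk)$. Let $\delta$ be a small multiple of $(L^{p\alpha}/a)^{1/2}$, which is allowed because $L^{p\alpha}\le a$. Then the divergence is at most $1/8$, and \eqref{eq:sep} gives $\psi_1-\psi_0\gtrsim b^{1-p/2}/\sqrt a$. Together with the bound $k^{-1/2}$, this proves part (iii).\qed

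\subsection{Proof of Theorem~\ref{thm:single}: upper bound}\label{sec:single-upper}
By \eqref{eq:trivial}, $F_n(1,0)=F_n(1,1/(3r))$. For an admissible series, \eqref{eq:F} and \ref{C3} therefore give
\[
\vartheta\esp[(W-(3r)^\alpha)_+]=F(1,0)-F(1,1/(3r))\le2\eta_n\lesssim r^{-1/(2\sigma)}\;.
\]
The sequence $r_n$ runs through all large integers. Hence $\esp[(W-x)_+]=O(x^{-1/(2\sigma\alpha)})$, and $\esp[W^p]<\infty$ for $1\le p<1+1/(2\sigma\alpha)$.

Take $p=\theta/(\theta-\gamma)$. It lies in this range because $\gamma<\gamma_*$, and $p\le2$ because $\gamma\le1/2$. After enlarging $C$, the series belongs to $\mathcal P_n(p)$ for all large $n$. Theorem~\ref{thm:minimax}(ii) applies, with $\rho_n\le\max\{k^{-1/2},a^{1/p-1}\}\lesssim k^{-\gamma}$.\qed

\subsection{Proof of Theorem~\ref{thm:single}: lower bound}\label{sec:single-lower}
We construct a family of series indexed by $\omega\in[0,1]^{\mathbb N}$. We show that each member satisfies all the conditions as well as \eqref{eq:clt}, and that \eqref{eq:fail} holds for almost every member.

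\paragraph{Construction.}
Since $\gamma>\gamma_*$, we can choose positive numbers $g,\tau,\varphi$, in this order, such that
\begin{align}\label{eq:param}
\gamma_*<g<\gamma\;,\qquad g+\alpha\tau>\theta\;,\qquad\tau/\sigma<\varphi<2g\;.
\end{align}
In particular $\tau<g$. Below we require finitely many times that $\kappa$ be small in terms of these numbers and of $\alpha,\sigma,\theta$. Put $c_0=L_0=y_0=1$ and, for $j\ge1$,
\[
n_j=2^{j!}\;,\qquad\delta_j=n_j^{-\kappa g}\;,\qquad c_j=\omega_j\delta_j\;,\qquad L_j=\lceil n_j^{\kappa\tau}\rceil\;,\qquad y_j=n_j^{\varphi/\alpha}\;.
\]
Because $\tau<g$, the sum $\sum_jc_jL_j$ is bounded uniformly in $\omega$. Because $\alpha>1$, so is $\sum_jc_jL_j^{2-\alpha}$.

A pulse of type $j\ge0$ has length $L_j$. Independently for each type and each start, let the areas of the pulses form a Poisson process with intensity $c_j\alpha y^{-\alpha-1}\ind{y>y_j}\,\mathrm dy$. Let $X_t$ be the largest height of a pulse covering $t$, or zero if there is none. This series is stationary, and
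\[
\pr(X_0>x)=1-e^{-\Lambda(x)}\;,\qquad\Lambda(x)=\sum_jc_jL_j(xL_j\vee y_j)^{-\alpha}\;.
\]
Put $M=\sum_jc_jL_j^{1-\alpha}$. Then $x^{-\alpha}\le\Lambda(x)\le Mx^{-\alpha}$ for $x\ge1$. As $\Lambda$ is continuous, $u$ exists for large $n$, and $u^\alpha\asymp n/k$.

Condition on $X_0>x$ and let $x\to\infty$. With probability tending to one, exactly one pulse higher than $x$ covers $0$. In the limit it has type $j$ with probability $c_jL_j^{1-\alpha}/M$, its position is uniform, and its height divided by $x$ is Pareto. The pulses that do not both cover $0$ and exceed $x$ are independent of the conditioning event, so they vanish on each finite window after division by $x$. Thus $\bsX$ is regularly varying, $\vartheta\pr(\bsQ\in\cdot)$ is the sum of the masses $c_jL_j^{-\alpha}/M$ placed at $\mathbf 1_{L_j}$, and
\begin{align}\label{eq:Fex}
F(s,t)=\frac1M\sum_jc_j(s\vee tL_j)^{-\alpha}\;,\qquad\psi=\frac1M\sum_jc_j\;,\qquad\nustar(\exc^2)=\frac1M\sum_jc_jL_j^{2-\alpha}\;.
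\end{align}

\paragraph{Mixing and anticlustering.}
If the pulses that cover both $0$ and $h$ are deleted, then $\{X_t,t\le0\}$ and $\{X_t,t\ge h\}$ become independent. Hence $\beta_h\le3\sum_jc_j(L_j-h)_+y_j^{-\alpha}$. If $L_j>r$, then $n_j\gtrsim n^{\sigma/\tau}$. For small $\kappa$, \eqref{eq:param} therefore gives
\[
\sum_{h\ge r}\beta_h\lesssim\sum_{j:L_j>r}c_jL_j^2y_j^{-\alpha}\lesssim n^{-(\varphi-\kappa\tau)\sigma/\tau}=o(1/n)\;.
\]
This implies \eqref{eq:beta} and \ref{C1}.

Two exceedances come either from one pulse or from two distinct pulses. Thus, for $x\ge1$ and $h\ge1$,
\[
\sum_{t=h}^r\pr(X_0>x,X_t>x)\le x^{-\alpha}\sum_{j:L_j>h}c_jL_j^{2-\alpha}+rM^2x^{-2\alpha}\;.
\]
This implies \eqref{eq:S}. The levels $x=tu$ in \ref{C2} satisfy $x^\alpha\gtrsim r$, so together with the bounds on $\Lambda$ it also implies \ref{C2}, for $C$ large enough.

\paragraph{One large pulse.}
Let $I$ be an interval of at most $k^2$ integers, and let $x\ge\sqrt u$. For $y\ge1$, the number of pulses that meet $I$ and have area above $y$ is Poisson with mean $O(k^2y^{-\alpha})$. All areas exceed one. Let $\Omega(I,x)$ be the event that at most $x^{1/8}$ pulses meet $I$, and that at most one of them has area above $x^{3/4}$. For small $\kappa$,
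\begin{align}\label{eq:Omega}
\pr(\Omega(I,x)^c)\le\exp\{O(k^2)-x^{1/8}\}+O(k^4x^{-3\alpha/2})\lesssim x^{-5\alpha/4}\;.
\end{align}
On $\Omega(I,x)$, the pulses meeting $I$, apart from the one with the largest area, have heights at most $x^{3/4}$ and total area at most $x^{7/8}$. We also take $\kappa$ so small that
\begin{align}\label{eq:kappa}
ku^{-1/8}\to0\;,\qquad nu^{-5\alpha/4}\to0\;.
\end{align}

Take $I=I_1$ and $x=\delta u$. The sum in \eqref{eq:ANSJB} is at most the total area of the pulses that meet $I_1$ and have height at most $\epsilon u$. On $\Omega(I_1,x)$, it can exceed $x$ only if one of these pulses has area above $x/2$, and hence length above $\delta/(2\epsilon)$. The probability of this is at most
\[
r(\delta u/2)^{-\alpha}\sum_{j:L_j>\delta/(2\epsilon)}c_jL_j\;.
\]
In view of \eqref{eq:Omega} and \eqref{eq:kappa}, condition \eqref{eq:ANSJB} follows.

\paragraph{Bias.}
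Call type $j$ \textit{late} if $L_j>r$ or $y_j>u/2$. Since $\sigma/\tau>1/\varphi$, a late type has $n_j\gtrsim n^{(1-\kappa)/\varphi}$. Since $\varphi<2g$, for small $\kappa$ there is $\varepsilon\in(0,1/2)$ such that
\begin{align}\label{eq:late}
\sum_{j\text{ late}}c_j\lesssim k^{-g(1-\kappa)/\varphi}\le k^{-1/2-\varepsilon}\;.
\end{align}
It follows that, uniformly in $x\ge u/2$,
\begin{align}\label{eq:marg}
\pr(X_0>x)=Mx^{-\alpha}\{1+O(k^{-1/2-\varepsilon})\}\;.
\end{align}

Let $x\ge u/2$ and $x'\ge0$, and consider $E=\{0\text{ is a peak},\ S_0>x,\ X_0>x'\}$. We argue on $\Omega(I,x)$, with $I=\{-r,\ldots,r\}$. If $E$ occurs, the pulse with the largest area contributes more than $x-x^{7/8}$ to the sum over $I$. Its height is then above $(x-x^{7/8})/(2r+1)>x^{3/4}$, so it is higher than all other pulses meeting $I$. As $0$ is a peak, this pulse starts at $0$, and its height is $X_0>x'$. Conversely, suppose that a pulse whose type is not late starts at $0$, with area above $x$ and height above $x'$. It lies in $I$, and its height is above $x/r>x^{3/4}$. Hence $E$ occurs.

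Up to an error $O(x^{-5\alpha/4})$, the probability of $E$ thus lies between
\[
1-\exp\Big\{-\sum_{j\text{ not late}}c_j(x\vee x'L_j)^{-\alpha}\Big\}\qquad\text{and}\qquad\sum_jc_j\big((x-x^{7/8})\vee x'L_j\big)^{-\alpha}\;.
\]
By \eqref{eq:kappa} and \eqref{eq:late}, uniformly in $x$ and $x'$,
\[
\pr(E)=\sum_jc_j(x\vee x'L_j)^{-\alpha}+O(x^{-\alpha}k^{-1/2-\varepsilon})\;.
\]
Together with \eqref{eq:Fex} and \eqref{eq:marg}, this proves \ref{C3}. Every member of the family is therefore admissible.

\paragraph{The blocks estimator.}
Let $\ell=k^2$. By \eqref{eq:Omega} and \eqref{eq:kappa}, with probability tending to one, $\Omega(I,u)$ occurs for each of the $\lfloor n/\ell\rfloor$ complete blocks $I$ of length $\ell$. Also with probability tending to one, every pulse with area above $u/2$ that meets $\{1,\ldots,n\}$ lies inside one of these blocks. Indeed, the expected number of exceptions is at most a constant times
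\[
(n/\ell+\ell)\,u^{-\alpha}\sum_jc_jL_j\lesssim1/k+k^3/n\to0\;.
\]
Among the pulses that start in $\{1,\ldots,n\}$, let $A(s)$ be the number with area above $su$, and let $B(s)$ be the total length of those with height above $su$. On the two events just described, and for all $s\in[3/4,2]$,
\begin{align}\label{eq:sandwich}
\exc_n(su)=B(s)\;,\qquad A(s)\le\sum_{j=1}^{\lfloor n/\ell\rfloor}\ind{K(\bsX_{(j-1)\ell+1,j\ell})>su}\le A(s-u^{-1/8})\;.
\end{align}

The variables $A(s)$ and $B(s)$ are Poisson integrals. By \eqref{eq:late} and \eqref{eq:marg}, their means are $k\psi s^{-\alpha}+o(\sqrt k)$ and $ks^{-\alpha}+o(\sqrt k)$, uniformly for $s$ near one. The variances of $A(s)-A(1)$ and $B(s)-B(1)$ are $O(k|s-1|)$, because $\sum_jc_jL_j^{2-\alpha}<\infty$. Hence, for fixed $y$,
\begin{align*}
A(1+y/\sqrt k)&=A(1)-\alpha\psi y\sqrt k+o_P(\sqrt k)\;,\\
B(1+y/\sqrt k)&=B(1)-\alpha y\sqrt k+o_P(\sqrt k)\;.
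\end{align*}
By monotonicity, both expansions are uniform for $y$ in compact sets. The second one, with \eqref{eq:order} and \eqref{eq:sandwich}, gives $\alpha k(\widehat u_k/u-1)=B(1)-k+o_P(\sqrt k)$. The first one, with \eqref{eq:kappa} and \eqref{eq:sandwich}, then gives
\[
\sqrt k\,(\widehat\nu_{n,\ell}-\psi)=\frac{A(1)-\psi B(1)}{\sqrt k}+o_P(1)\;.
\]
The numerator has mean $o(\sqrt k)$. It is the sum of $H-\psi\exc$ over the pulses starting in $\{1,\ldots,n\}$, shifted to the origin and divided by $u$. The intensity of these rescaled pulses, divided by $k$, has a density with respect to $\nustar$ that is uniformly bounded and tends to one pointwise. Moreover, $H-\psi\exc\in L^2(\nustar)$ by \eqref{eq:Fex}. Dominated convergence in the characteristic function of the Poisson integral yields \eqref{eq:clt}.

\paragraph{Failure of anchored estimators.}
Let $T_n$ be anchored, with the radius $7r$ increased to $k^2$. Take $n=n_j$, and let $\bsX^\circ$ be the series obtained by deleting all pulses of type $j$. Its law does not depend on $\omega_j$. Put $v=(n/(4a))^{1/\alpha}$. The number of sites in $\{1,\ldots,n\}$ that carry a pulse of type $0$ higher than $v$ is binomial, with mean asymptotic to $4a$. With probability tending to one, we thus have $\widehat u_a>v$ for both series.

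On this event $T_n(\bsX)=T_n(\bsX^\circ)$, unless one of two things happens. The first is that a pulse of type $j$ higher than $v$ meets $\{1,\ldots,n\}$. By \eqref{eq:param}, its probability is at most
\[
(n+L_j)\,\delta_j(vL_j)^{-\alpha}\lesssim a\delta_jL_j^{-\alpha}\lesssim k^{\theta-g-\alpha\tau}\to0\;.
\]
The second is that a pulse of type $j$ comes within distance $k^2$ of a time $i\in\{1,\ldots,n\}$ with $X_i^\circ>v$. These pulses are independent of $\bsX^\circ$. For small $\kappa$, the probability is therefore at most
\[
nMv^{-\alpha}(2k^2+L_j)\,\delta_jy_j^{-\alpha}\lesssim ak^2n^{-\varphi}\to0\;.
\]
Thus $\pr(T_n(\bsX)\ne T_n(\bsX^\circ))\to0$ along $n=n_j$, uniformly in $\omega$.

By \eqref{eq:Fex}, for large $j$ and uniformly in $\omega$,
\[
\frac{\partial\psi}{\partial\omega_j}=\frac{\delta_j}M\,(1-\psi L_j^{1-\alpha})\gtrsim k^{-g}\;.
\]
Fix $\bsX^\circ$ and the other coordinates of $\omega$. The set of $\omega_j\in[0,1]$ with $|T_n(\bsX^\circ)-\psi|\le k^{-\gamma}$ then has Lebesgue measure $O(k^{g-\gamma})$, which tends to zero. Integrating with respect to the product of uniform laws, we conclude that
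\[
\lim_{j\to\infty}\int\pr_\omega\big(|T_{n_j}-\psi(\omega)|\le k_{n_j}^{-\gamma}\big)\,\mathrm d\omega=0\;.
\]
By Fatou's lemma, the lower limit of the integrand is zero for almost every $\omega$. Any such $\omega$ gives \eqref{eq:fail}.\qed

\end{document}
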